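# Low-rank Matrix Optimization with Polynomial Filters of Degree One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polynomial-filtered proximal gradient method (PFPG) and the polynomial-filtered alternating direction method of multipliers (PFAM) of Li, Liu, Wen and Yuan. Both replace an eigenvalue decomposition by one filtered subspace update per iteration. For general convex problems, their analysis asks for a degree $\Omega(\log k)$ at iteration $k$. We show that degree one is enough in all but finitely many iterations, because the errors of a warm-started linear filter telescope in the semidefinite order. With high probability, an explicit switching rule gives convergence from any initial point, with the full step size and the ergodic rate $O(1/K)$ of the exact methods. The total degree of $K$ iterations is $K+O(1)$. We assume that the discarded eigenvalues stay below a negative level, but we need no angle condition, strong convexity or strict complementarity. Under the gap and angle conditions of the original analysis, we also prove that a constant degree gives the last-iterate rates $O(1/k)$ for PFPG and $o(1/\sqrt k)$ for PFAM.

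## 1 Introduction

Many first-order methods for matrix optimization evaluate a spectral operator at every iteration. In semidefinite programming (SDP) and nearest correlation estimation, this operator is the projection onto the semidefinite cone. In matrix completion, it is a shrinkage of singular values. Its value often has low rank, and it can then be recovered from a small invariant subspace. The cost of an iteration depends mostly on how accurately this subspace must be computed.

Li, Liu, Wen and Yuan [11] apply a single polynomial filter to the previous subspace, as is done in self-consistent-field calculations [17]. They assume bounded iterates, a spectral gap, and a uniform bound on the angle between the previous subspace and the new target. They prove that PFPG and PFAM converge if the degree grows like $\log k$. For PFPG, they also show that a sufficiently large constant degree works when the exact method converges linearly.

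Another approach runs an inner solver until a tolerance is met. Rontsis, Goulart and Nakatsukasa [13] combine the gap-independent projection bound of [7] with the summable error condition of [3]. Prakhya and Wang [12] use tolerances tied to the step lengths of a primal-dual method. Garber [4] and Garber and Kaplan [5] justify truncated decompositions near a low-rank solution.

Much less work seems to suffice in practice. Several experiments in [11] use degree one. A single block iteration is reported to be often adequate in [13]. It is also used for deflation in [14], where the analysis assumes exact eigenpairs. To our knowledge, no convergence theorem covers PFAM, or PFPG on general convex problems, with such a filter.

### 1.1 Our Contribution

The results are as follows.

1. We prove that the error of one linear filter step is bounded, in the semidefinite order, by a difference of two consecutive projectors. As a result, the unmodified PFPG and PFAM with degree one converge in an explicit neighborhood of a solution (Theorem 3.6). The solution may be degenerate and non-unique.
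2. Our main result is global (Theorem 3.8). With high probability, a rule that occasionally calls a Chebyshev filter does so only finitely often, and $O(\sqrt K)$ times in the first $K$ iterations with an explicit constant. The total degree drops from order $K\log K$ to $K+O(1)$. The leading constants in the ergodic rates involve no spectral gap. Linear convergence is retained under an error bound.
3. Under the gap and angle conditions of [11], a constant degree suffices for both methods, with last-iterate rates (Theorem 3.10). Linear convergence of the exact method is not assumed.

Our argument does not make the norms of the errors summable, as [3, 11, 13] do. A fixed number of warm-started inner steps is analyzed in [1] for convex inner problems, whereas our inner problem is an eigenvalue problem. We borrow the Nyström approximation [6], the Gaussian range finder [8], the residual estimates of [2], and the idea of a storage function [15].

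### 1.2 Organization

Section 2 recalls the two methods. Section 3 contains the convergence analysis. Section 4 discusses parameters and cost, and Section 5 concludes.

### 1.3 Notation

The symmetric $n\times n$ matrices form the space $\mathcal S^n$, ordered by $\preceq$. Eigenvalues are listed as $\lambda_1\ge\dots\ge\lambda_n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The projection of $B$ onto the semidefinite cone is $B_+$, and $B_-=(-B)_+$. The columns of $\mathrm{orth}(Y)$ form an orthonormal basis of $\mathrm{Range}(Y)$. For an orthogonal projector $P$, we put $P^\perp=I-P$.

## 2 Polynomial Filtered Matrix Optimization

### 2.1 Filtered Subspace Iteration

Given the iteration matrix $B^k\in\mathcal S^n$ and a polynomial $\rho_k$, the subspace update of [11] is
$$
U^k=\mathrm{orth}\big(\rho_k(B^k)U^{k-1}\big),\qquad P_k=U^k(U^k)^T,\qquad k\ge0. \tag{2.1}
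$$
A filter of degree $d$ costs $d$ products of $B^k$ with a block of vectors. The Chebyshev polynomial $T_d$ is bounded by $1$ on $[-1,1]$, increases on $[1,\infty)$, and satisfies
$$
T_d(1+s)\ge\tfrac12(1+\sqrt s)^d\ge 2^{d\sqrt s-1},\qquad 0\le s\le1. \tag{2.2}
$$
Up to scaling, the Chebyshev filter of degree one for an interval centered at $-\sigma$ is $\rho(\lambda)=\lambda+\sigma$.

### 2.2 The PFPG Method

Consider
$$
\min_x\ h(x)=F(x)+R(x),\qquad F(x)=\phi(\mathcal B(x)),\quad \mathcal B(x)=G+\mathcal A^*(x).
$$
Here $\phi=f\circ\lambda$ with $f$ symmetric, $F$ is convex with an $L$-Lipschitz gradient, and $R$ is closed, proper and convex. Let $\alpha>0$ be the operator norm of $\mathcal A$. Given $0<\tau\le1/L$ and an $L_\Phi$-Lipschitz spectral operator $\Phi$, PFPG combines (2.1) with
$$
x^{k+1}=\mathrm{prox}_{\tau R}\big(x^k-\tau\mathcal A(\Phi(P_kB^kP_k))\big),\qquad B^k=\mathcal B(x^k). \tag{2.3}
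$$
For PFPG, the following assumption is in force in Sections 3.1–3.3.

**Assumption 1.** The function $f$ is convex and depends only on the positive parts of its arguments. Moreover, $\Phi=\nabla\phi$ and $L=\alpha^2L_\Phi$.

Nearest correlation estimation corresponds to $\phi(B)=\frac12\|B_+\|^2$. Singular value thresholding uses the same $\phi$, applied to a shifted symmetric dilation.

By [10], $\phi$ is convex and $\Phi(V\mathrm{Diag}(\lambda)V^T)=V\mathrm{Diag}(\nabla f(\lambda))V^T$. Since $\partial_if$ vanishes for $\lambda_i\le0$, we have $0\le\partial_if(\lambda)\le L_\Phi\max\{\lambda_i,0\}$. Hence $\phi$ is nondecreasing with respect to $\preceq$, and
$$
\Phi(B)=\Phi(B_+),\qquad 0\preceq\Phi(B)\preceq L_\Phi B_+. \tag{2.4}
$$

### 2.3 The PFAM Method

Consider the SDP $\min\{\langle C,X\rangle: X\in\mathcal L,\ X\succeq0\}$, where $\mathcal L=\{X:\mathcal AX=b\}$. Fix $t>0$, let $\Pi_{\mathcal L}$ be the projection onto $\mathcal L$, and put
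$$
\mathcal G(Z,X)=Z-X+\Pi_{\mathcal L}(2X-Z-tC).
$$
Douglas–Rachford splitting, which is ADMM on the dual problem, maps $Z$ to $\mathcal G(Z,Z_+)$. PFAM combines (2.1) with
$$
Z^{k+1}=\mathcal G\big(Z^k,(P_kB^kP_k)_+\big),\qquad B^k=Z^k. \tag{2.5}
$$

Up to an additive constant, $\mathcal G(Z,X)=\frac12Z+\frac12\mathcal R(2X-Z)$, where $\mathcal R$ is the reflection in $\ker\mathcal A$. Thus $\mathcal G$ is an isometry in $X$. Let $\delta Z,\delta X$ be the differences between two pairs of arguments, and $\delta\mathcal G$ the difference of the values. The parallelogram law gives
$$
\|\delta\mathcal G\|^2+\|\delta\mathcal G-\delta Z\|^2=\|\delta Z\|^2-2\langle\delta X,\delta Z-\delta X\rangle. \tag{2.6}
$$

## 3 Convergence Analysis

### 3.1 Preliminary

We treat the two methods together. Let $z^k$ stand for $x^k$ or $Z^k$. Let $\mathcal T$ be the exact proximal gradient or Douglas–Rachford map. Its set of fixed points $\mathcal Z$ is assumed to be nonempty.

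For PFPG, put $M(z)=\tau\Phi(\mathcal B(z))$. For PFAM, put $\mathcal B(Z)=Z$, $\alpha=1$ and $M(Z)=Z_+$. In both cases,
$$
0\preceq M(z)\preceq\alpha^{-2}\mathcal B(z)_+. \tag{3.1}
$$
For $z^*\in\mathcal Z$, we abbreviate $B^*=\mathcal B(z^*)$ and $M^*=M(z^*)$. We also define
$$
X^k=(P_kB^kP_k)_+,\qquad D^k=B^k-X^k,\qquad \Delta_k=\|z^{k+1}-z^k\|.
$$
Every $Y\in\mathcal S^n$ with $\mathrm{Range}(Y)\subseteq\mathrm{Range}(X^k)$ satisfies
$$
\langle Y,D^k\rangle=-\langle Y,(P_kB^kP_k)_-\rangle=0. \tag{3.2}
$$

The first lemma bounds the error of the extracted projection.

**Lemma 3.1.** *For $B\in\mathcal S^n$, an orthogonal projector $P$, and $\mu>0$,*
$$
\|(PBP)_+-B_+\|^2\le4\|B\|_2\langle B_+,P^\perp\rangle,\qquad
\langle B_+,P^\perp\rangle\le\frac{1}{4\mu}\|P^\perp(B+\mu I)_+\|^2 .
$$

*Proof.* Among the matrices $X\succeq0$ with range in $\mathrm{Range}(P)$, the matrix $(PBP)_+$ minimizes
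$$
\|B-X\|^2=\|B_-\|^2+\|B_+-X\|^2+2\langle B_-,X\rangle .
$$
Comparing it with $PB_+P$, we obtain
$$
\|(PBP)_+-B_+\|^2\le\|B_+-PB_+P\|^2+2\langle B_-,PB_+P\rangle
\le2\|P^\perp B_+\|^2+2\|B_-^{1/2}P^\perp B_+^{1/2}\|^2 .
$$
Each of the last two squared norms is at most $\|B\|_2\langle B_+,P^\perp\rangle$. The second claim follows from $4\mu B_+\preceq(B+\mu I)_+^2$. ∎

The next lemma shows that only an upper bound on $D^k$ is needed to control the distance to a solution.

**Lemma 3.2.** *For any choice of $P_k$ and any $z^*\in\mathcal Z$,*
$$
\|z^{k+1}-z^*\|^2+\tfrac12\Delta_k^2\le\|z^k-z^*\|^2+2\langle M^*,D^k\rangle, \tag{3.3}
$$
$$
\|z^{k+1}-\mathcal T(z^k)\|\le\alpha^{-1}\|X^k-B^k_+\|. \tag{3.4}
$$

*Proof.* For PFAM, (3.4) is the isometry property. Apply (2.6) to the pairs $(Z^k,X^k)$ and $(Z^*,Z^*_+)$, and use (3.2). This gives
$$
\|Z^{k+1}-Z^*\|^2+\Delta_k^2+2\langle X^k,Z^*_-\rangle=\|Z^k-Z^*\|^2+2\langle Z^*_+,D^k\rangle, \tag{3.5}
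$$
which implies (3.3).

For PFPG, (3.4) follows from (2.4), the nonexpansiveness of the proximal map, and $\tau\alpha^2L_\Phi\le1$. Put $Y^k=\Phi(X^k)$, $Y^*=\Phi(B^*)$ and $u=\mathcal A(Y^k-Y^*)$. Define
$$
\phi_*(B)=\phi(B)-\phi(B^*)-\langle Y^*,B-B^*\rangle,\qquad
R_*(x)=R(x)-R(x^*)+\langle Y^*,\mathcal B(x)-B^*\rangle .
$$
Both functions are convex and nonnegative. Since $(x^k-x^{k+1})/\tau-u\in\partial R_*(x^{k+1})$,
$$
2\tau R_*(x^{k+1})+2\tau\langle u,x^{k+1}-x^*\rangle\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2-\Delta_k^2 .
$$
By (2.4) and (3.2),
$$
\langle u,x^k-x^*\rangle=\langle Y^k-Y^*,X^k-B^*\rangle-\langle Y^*,D^k\rangle .
$$
The standard inequality for convex functions with a Lipschitz gradient, applied to $X^k$ and $B^*$ in both orders, yields
$$
\langle Y^k-Y^*,X^k-B^*\rangle\ge\phi_*(X^k)+\tfrac\tau2\|u\|^2,\qquad \phi_*(X^k)\ge\tfrac\tau2\|u\|^2 .
$$
Therefore
$$
2\tau\big[\phi_*(X^k)+R_*(x^{k+1})-\langle Y^*,D^k\rangle\big]+\|\tau u+x^{k+1}-x^k\|^2\le\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2. \tag{3.6}
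$$
Now (3.3) follows from $2\tau\phi_*(X^k)\ge\|\tau u\|^2$ and $\|\tau u\|^2+\|\tau u+x^{k+1}-x^k\|^2\ge\frac12\Delta_k^2$. ∎

### 3.2 Warm-start analysis for degree one

In the next two lemmas, $A=B+\sigma I\succ0$, the matrix $U$ has orthonormal columns, $P=UU^T$, and $Q$ is the orthogonal projector onto $\mathrm{Range}(AU)$. The first lemma is the telescoping inequality.

**Lemma 3.3.** *Suppose that $P^\perp BP^\perp\preceq-2\mu P^\perp$, where $0<2\mu\le\sigma$. Then*
$$
B-(QBQ)_+\preceq\sigma(P^\perp-Q^\perp), \tag{3.7}
$$
$$
\|Q^\perp(B+\mu I)_+\|\le(1-\mu/\sigma)\,\|P^\perp(B+\mu I)_+\|. \tag{3.8}
$$

*Proof.* Let $N=AU(U^TAU)^{-1}U^TA$ be the Nyström approximation of $A$, and put $S=A-N$. The matrix $A^{-1/2}NA^{-1/2}$ is an orthogonal projector, so $0\preceq S\preceq A$. Since $SU=0$,
$$
0\preceq S=P^\perp SP^\perp\preceq P^\perp AP^\perp\preceq(\sigma-2\mu)P^\perp .
$$
Moreover, $N=QNQ\preceq QAQ$. Hence
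$$
B-QBQ+\sigma Q^\perp=A-QAQ\preceq S\preceq\sigma P^\perp .
$$
This proves (3.7), because $(QBQ)_+\succeq QBQ$.

Next, $Q^\perp A=Q^\perp SP^\perp$. If $Bv=\lambda v$ with $\lambda>-\mu$, it follows that
$$
\|Q^\perp v\|\le\frac{\sigma-2\mu}{\sigma+\lambda}\|P^\perp v\|\le(1-\mu/\sigma)\|P^\perp v\| .
$$
Square this inequality, multiply by $(\lambda+\mu)^2$, and sum over orthonormal eigenvectors to obtain (3.8). ∎

The hypothesis of Lemma 3.3 must persist while the iteration matrix moves. We show this for perturbations as large as half of a spectral gap. The statement plays the role of the angle estimates for the noisy power method [9].

**Lemma 3.4.** *Let $\hat B+\sigma I\succeq0$, $\theta>-\sigma$, and $\|B-\hat B\|_2\le\min_i|\lambda_i(\hat B)-\theta|$. If $P^\perp\hat BP^\perp\preceq\theta P^\perp$, then $Q^\perp\hat BQ^\perp\preceq\theta Q^\perp$.*

*Proof.* Put $H=\hat B-\theta I$, $E=B-\hat B$ and $s=\sigma+\theta>0$. Then $A=sI+H+E$, and expansion gives
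$$
AHA-s^2H=s(H^2-E^2)+(H+E)(\hat B+\sigma I)(H+E).
$$
The right side is positive semidefinite, since $E^2\preceq\|E\|_2^2I\preceq H^2$. If $Qw=0$, then $PAw=0$. Thus $s^2w^THw\le(Aw)^TH(Aw)\le0$. ∎

We now derive convergence from inequalities of the type (3.7) and (3.8). For a fixed $\mu>0$, let
$$
e_k=\|P_k^\perp(B^k+\mu I)_+\| .
$$

**Proposition 3.5.** *Let $q\in[0,1)$, $\sigma>0$, and let $m\ge1$ be an integer. Let $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k\le\varepsilon$. Suppose that positive semidefinite matrices $\Gamma_{-1},\Gamma_0,\dots$ satisfy*
$$
D^k\preceq\Gamma_{k-1}-\Gamma_k+\varepsilon_kI\quad(k\ge0),\qquad \Gamma_k\preceq\sigma\sum_{j=k-m+1}^kP_j^\perp\quad(k\ge m), \tag{3.9}
$$
*and that*
$$
e_k\le q(e_{k-1}+\alpha\Delta_{k-1})+\varepsilon_k\qquad(k\ge1). \tag{3.10}
$$
*Fix $z^*\in\mathcal Z$ and $r\ge0$ with $r^2\ge\|z^0-z^*\|^2+2\langle M^*,\Gamma_{-1}+\varepsilon I\rangle$. Then the following statements hold.*

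*(a) We have $\|z^k-z^*\|\le r$ and $\sum_k\Delta_k^2\le2r^2$. The iterates converge to a point of $\mathcal Z$.*

*(b) We have $\sum_k\|z^k-\mathcal T(z^k)\|^2<\infty$. In particular, $\min_{k\le K}\|z^k-\mathcal T(z^k)\|=o(1/\sqrt K)$.*

*(c) For PFPG, the average $\bar x^K=\frac1K\sum_{k=1}^Kx^k$ satisfies*
$$
h(\bar x^K)-h(x^*)\le\frac1K\Big(\frac{r^2}{2\tau}+(\|\Gamma_0\|_2+\varepsilon)\,\mathrm{tr}\,\Phi(\mathcal B(\bar x^K))\Big).
$$
*For PFAM, the average $\bar X^K=\frac1K\sum_{k=0}^{K-1}X^k\succeq0$ satisfies*
$$
\mathrm{dist}(\bar X^K,\mathcal L)\le\frac{2r}K,\qquad|\langle C,\bar X^K-Z^*_+\rangle|\le\frac{r^2+4r\|tC-Z^*_-\|}{2tK}.
$$

*(d) Suppose that, for some constant $c$ and all large $k$, we have $\varepsilon_k=0$ and*
$$
\mathrm{dist}(z^k,\mathcal Z)\le c\,\|z^k-\mathcal T(z^k)\|. \tag{3.11}
$$
*Then the iterates converge R-linearly.*

*Proof.* Summing (3.3) and using (3.9), we get
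$$
\|z^k-z^*\|^2+\tfrac12\sum_{j<k}\Delta_j^2\le r^2. \tag{3.12}
$$
This step uses (3.9) only at indices smaller than $k$, which will allow us to argue by induction later.

Let $\Lambda=\sup_k\|B^k\|_2<\infty$. Minkowski's inequality and (3.10) give, for every $k\ge0$,
$$
(1-q)\Big(\sum_{j>k}e_j^2\Big)^{1/2}\le e_k+\alpha\Big(\sum_{j\ge k}\Delta_j^2\Big)^{1/2}+\sum_{j>k}\varepsilon_j<\infty. \tag{3.13}
$$
By (3.4) and Lemma 3.1,
$$
\|z^k-\mathcal T(z^k)\|\le\Delta_k+\alpha^{-1}\sqrt{\Lambda/\mu}\;e_k. \tag{3.14}
$$
This proves (b), and shows that every cluster point lies in $\mathcal Z$.

For any $\tilde z\in\mathcal Z$, inequality (3.1) and Lemma 3.1 give
$$
\langle M(\tilde z),P_j^\perp\rangle\le\frac{(e_j+\alpha\|z^j-\tilde z\|)^2}{4\mu\alpha^2}.
$$
Sum (3.3) from $k+1$ to $l$, with $\tilde z$ in place of $z^*$. For $l>k\ge m$, we obtain
$$
\begin{aligned}
\|z^{l+1}-\tilde z\|^2+\tfrac12\sum_{j=k+1}^l\Delta_j^2\le{}&\|z^{k+1}-\tilde z\|^2+2\,\mathrm{tr}M(\tilde z)\sum_{j>k}\varepsilon_j\\
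&+\frac{\sigma}{2\mu\alpha^2}\sum_{j=k-m+1}^k(e_j+\alpha\|z^j-\tilde z\|)^2 .
\end{aligned} \tag{3.15}
$$
Let $\tilde z$ be a cluster point. Since $\Delta_j\to0$ and $e_j\to0$, the right side tends to zero along a subsequence of indices $k$. Hence $z^l\to\tilde z$, and (a) is proved.

For (c), first consider PFPG. The definitions give
$$
\phi_*(X^k)+R_*(x^k)-\langle Y^*,D^k\rangle=\phi(X^k)+R(x^k)-h(x^*).
$$
Sum (3.6) for $k=0,\dots,K$ and discard $\phi_*(X^0)$ and $R_*(x^{K+1})$. Then
$$
\sum_{k=1}^K\big[\phi(X^k)+R(x^k)-h(x^*)\big]\le\frac{\|x^0-x^*\|^2}{2\tau}+\langle Y^*,D^0\rangle\le\frac{r^2}{2\tau}.
$$
Put $\nu=(\|\Gamma_0\|_2+\varepsilon)/K$. By (3.9), $\mathcal B(\bar x^K)-\nu I\preceq\frac1K\sum_{k=1}^KX^k$. Since $\phi$ is convex and nondecreasing,
$$
\phi(\mathcal B(\bar x^K))\le\frac1K\sum_{k=1}^K\phi(X^k)+\nu\,\mathrm{tr}\,\Phi(\mathcal B(\bar x^K)).
$$
The convexity of $R$ completes the estimate.

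For PFAM, we have $X^k+Z^{k+1}-Z^k\in\mathcal L$. Thus $\bar X^K+(Z^K-Z^0)/K\in\mathcal L$, which gives the distance bound. Summing (3.5) gives $0\le\langle\bar X^K,Z^*_-\rangle\le r^2/(2K)$. The fixed point equation says that $Z^*_+\in\mathcal L$ and $tC-Z^*_-\perp\ker\mathcal A$. The objective bound now follows from
$$
t\langle C,\bar X^K-Z_+^*\rangle=\langle Z^*_-,\bar X^K\rangle+\langle tC-Z^*_-,\bar X^K-Z^*_+\rangle .
$$

For (d), put $S_k=\sum_{j\ge k}(\Delta_j^2+e_j^2)$. In (3.15), take $\tilde z$ to be the point of $\mathcal Z$ nearest to $z^k$. For large $k$, (3.11), (3.14) and the triangle inequality bound the right side by a constant times $S_{k-m+1}-S_{k+1}$. Together with (3.13), this gives
$$
S_{k+1}\le c'(S_{k-m+1}-S_{k+1}),
$$
with $c'$ independent of $k$. Hence $S_k$ and $\Delta_k$ decay geometrically. ∎

The trace in (c) is at most $nL_\Phi\sup_k\|B^k\|_2$, so all the bounds there are $O(1/K)$. The linear rate hypothesis of [11, Section 3.3] is $\mathrm{dist}(\mathcal T(z^k),\mathcal Z)\le\nu\,\mathrm{dist}(z^k,\mathcal Z)$ with $\nu<1$. It implies (3.11) with $c=1/(1-\nu)$.

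Our first theorem concerns the unmodified methods.

**Theorem 3.6.** *Let $z^*\in\mathcal Z$ and $\mu>0$ be such that $B^*$ has no eigenvalue in $(-4\mu,-2\mu)$. Let $\sigma>\max\{3\mu,\ \mu-\lambda_n(B^*)\}$. Suppose that the initial data satisfy*
$$
P_{-1}^\perp B^*P_{-1}^\perp\preceq-3\mu P_{-1}^\perp,\qquad\|z^0-z^*\|^2+2\sigma\langle M^*,P_{-1}^\perp\rangle\le\mu^2/\alpha^2 .
$$
*Then PFPG and PFAM with $\rho_k(\lambda)=\lambda+\sigma$ for all $k$ satisfy conclusions (a)–(d) of Proposition 3.5, with $r=\mu/\alpha$, $\varepsilon=0$ and $\Gamma_k=\sigma P_k^\perp$.*

*Proof.* Take $m=1$ and $q=1-\mu/\sigma$. Assume that (3.9) holds at all indices smaller than $k$, and that $P_{k-1}^\perp B^*P_{k-1}^\perp\preceq-3\mu P_{k-1}^\perp$.

By (3.12), $\|B^k-B^*\|_2\le\mu$. Hence $B^k+\sigma I\succ0$ and $P_{k-1}^\perp B^kP_{k-1}^\perp\preceq-2\mu P_{k-1}^\perp$. Lemma 3.3 gives (3.9) at index $k$. For $k\ge1$ it also gives (3.10), because $B\mapsto(B+\mu I)_+$ is nonexpansive. Finally, Lemma 3.4 with $\hat B=B^*$ and $\theta=-3\mu$ gives $P_k^\perp B^*P_k^\perp\preceq-3\mu P_k^\perp$. This completes the induction. ∎

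If $B^*$ has a negative eigenvalue, we may take $-4\mu$ to be the largest one. The initial conditions then hold whenever $z^0$ is close to $z^*$ and $U^{-1}$ is close to the nonnegative eigenspace of $B^*$. Zero eigenvalues of $B^*$ are allowed.

### 3.3 Convergence analysis from an arbitrary initial point

Far from a solution, the subspace may have to be rebuilt from time to time. Fix the parameters
$$
1\le p\le n-2,\qquad\mu>0,\qquad\Lambda\ge7\mu,\qquad0<\varepsilon\le\mu,\qquad0<\delta<1,
$$
and put $\sigma=2\Lambda$ and $m=\lceil\Lambda/\mu\rceil$. A *Chebyshev iteration* draws an independent standard Gaussian matrix $\Omega^k\in\mathbb R^{n\times(p+2)}$ and sets $U^k=\mathrm{orth}(\rho_k(B^k)\Omega^k)$, where
$$
\rho_k(\lambda)=T_{d_k}\Big(1+\frac{2(\lambda+6\mu)}{\Lambda-6\mu}\Big),\qquad
d_k=\Big\lceil\sqrt{\Lambda/\mu}\,\log_2\frac{4n\Lambda(k+2)^3}{\varepsilon\sqrt\delta}\Big\rceil. \tag{3.16}
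$$

**Algorithm 1.** Every iteration computes $z^{k+1}$ by (2.3) or (2.5). Iteration $0$ is a Chebyshev iteration. After it, the following cycle is repeated.

1. Perform $m$ Chebyshev iterations. Let $\ell$ be the index of the last one.
2. Let $\hat U$ be an orthonormal basis for the span of $U^\ell$ and of the eigenvectors of $\sum_{j=\ell-m+1}^\ell P_j$ whose eigenvalues exceed $m/2$.
3. For $k=\ell+1,\ell+2,\dots$, test whether $\alpha\|z^k-z^\ell\|\le\mu/(p+1)$. If so, set $U^k=\mathrm{orth}((B^k+\sigma I)U^{k-1})$, with $\hat U$ in place of $U^\ell$. If not, begin a new cycle with iteration $k$.

Fix $z^*\in\mathcal Z$, and define $r\ge0$ by $r^2=\|z^0-z^*\|^2+2\varepsilon\,\mathrm{tr}M^*$.

**Assumption 2.** Every iterate with $\|z^k-z^*\|\le r$ satisfies
$$
\|B^k\|_2\le\Lambda,\qquad\lambda_{p+1}(B^k)\le-6\mu. \tag{3.17}
$$

This is the low-rank hypothesis with a margin. It matches the choice in [11, Section 4.1], where the suppressed interval ends to the left of the origin. It asks for no gap between consecutive eigenvalues, and it does not involve the computed subspaces. Section 4.1 gives values of $p$ and $\Lambda$ for which it holds automatically.

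**Lemma 3.7.** *Let $\varepsilon_k=\varepsilon/(k+2)^2$. With probability at least $1-\delta$, every Chebyshev iteration at which (3.17) holds satisfies*
$$
e_k\le\varepsilon_k,\qquad D^k\preceq\varepsilon_kI-5\mu P_k^\perp,\qquad P_k^\perp B^kP_k^\perp\preceq-4\mu P_k^\perp. \tag{3.18}
$$

*Proof.* Condition on the past of such an iteration. Let $[V_1,V_2]$ be an orthonormal eigenbasis of $B^k$, with $V_1$ belonging to the $p$ largest eigenvalues. Let $V$ consist of the columns of $V_1$ whose eigenvalues exceed $-5\mu$. Put $\Omega_i=V_i^T\Omega^k$ and $\xi=\varepsilon_k/(4\Lambda)$.

Almost surely, $\Omega^k\Omega_1^\dagger=V_1+V_2\Omega_2\Omega_1^\dagger$. Applying $P_k^\perp\rho_k(B^k)$ annihilates the left side. Since $|\rho_k|\le1$ on $[-\Lambda,-6\mu]$, we obtain
$$
\|P_k^\perp V\|\le\|\Omega_2\Omega_1^\dagger\|/\rho_k(-5\mu).
$$
The matrices $\Omega_1$ and $\Omega_2$ are independent. The inverse Wishart matrix $(\Omega_1\Omega_1^T)^{-1}$, of order $p$ with $p+2$ degrees of freedom, has mean $I$. As in [8], it follows that
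$$
\mathbb E\|\Omega_2\Omega_1^\dagger\|^2=p(n-p)\le n^2/4 .
$$
By (2.2) and (3.16), $\rho_k(-5\mu)\ge n(k+2)/(2\xi\sqrt\delta)$. By Markov's inequality, the bound $\|P_k^\perp V\|\le\xi$ fails with probability at most $\delta/(k+2)^2$. These probabilities sum to less than $\delta$.

Suppose that $\|P_k^\perp V\|\le\xi$. Then $e_k\le(\Lambda+\mu)\xi\le\varepsilon_k$, and Lemma 3.1 gives $\|B^k_+-X^k\|\le2\Lambda\xi$. Also, $VV^T\preceq P_kVV^TP_k+2\xi I\preceq P_k+2\xi I$. Therefore
$$
D^k=(B^k_+-X^k)-B^k_-\preceq2\Lambda\xi I-5\mu(I-VV^T)\preceq(2\Lambda+10\mu)\xi I-5\mu P_k^\perp ,
$$
and $(2\Lambda+10\mu)\xi\le\varepsilon_k$. The last claim follows from $B^k+5\mu I\preceq2\Lambda VV^T$ and $2\Lambda\xi^2\le\mu$. ∎

The negative terms $-5\mu P_k^\perp$ in (3.18) accumulate during Step 1. They offset the first term of the telescoping sum in Step 3, so repeated cycles do not enlarge the error bound. This leads to our main result.

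**Theorem 3.8.** *Outside an event of probability at most $\delta$, every run of Algorithm 1 that satisfies Assumption 2 has the following properties, for both PFPG and PFAM.*

*(i) Conclusions (a)–(c) of Proposition 3.5 hold with $\Gamma_0=0$. In particular, for PFPG,*
$$
h(\bar x^K)-h(x^*)\le\frac{\|x^0-x^*\|^2}{2\tau K}+\frac{2\varepsilon nL_\Phi\Lambda}{K}.
$$

*(ii) All but finitely many iterations use the filter of degree one. Hence the total degree of iterations $0,\dots,K$ is $K+O(1)$.*

*(iii) Every $U^k$ has at most $3(p+2)$ columns. For every $K$, the number of Chebyshev iterations among $0,\dots,K$ is at most*
$$
1+m+\frac{m(p+1)\alpha r}{\mu}\sqrt{2K}.
$$

*(iv) If (3.11) holds for all large $k$, the iterates converge R-linearly.*

*Proof.* We work on the event of Lemma 3.7. Keep $\varepsilon_k=\varepsilon/(k+2)^2$ at Chebyshev iterations, and set $\varepsilon_k=0$ at the others. Put $q=1-\mu/\sigma$ and $\Gamma_{-1}=\Gamma_0=0$. Within a cycle, define
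$$
\Gamma_k=5\mu\sum_{j=\ell-m+1}^kP_j^\perp\quad\text{in Step 1},\qquad\Gamma_k=\sigma P_k^\perp\quad\text{in Step 3}.
$$
The upper bound on $\Gamma_k$ in (3.9) holds because $5\mu\le\sigma$. We prove the other inequalities in (3.9) and (3.10) by induction. If they hold before index $k$, then (3.12) and Assumption 2 give (3.17) at all indices up to $k$.

At a Chebyshev iteration, both inequalities follow from (3.18). At the first iteration of a cycle, we also use $\Gamma_{k-1}\succeq0$.

Now let $k$ belong to Step 3, and put $g=\mu/(p+1)$. At most $p$ eigenvalues of $B^\ell$ lie in $[-4\mu,-2\mu]$. This interval therefore contains an interval $(\theta-g,\theta+g)$ free of eigenvalues of $B^\ell$. The projector $\hat P=\hat U\hat U^T$ satisfies $\hat P\succeq P_\ell$. By (3.18) and the definition of $\hat U$,
$$
\hat P^\perp B^\ell\hat P^\perp\preceq\theta\hat P^\perp,\qquad
\|\hat P^\perp(B^\ell+\mu I)_+\|\le e_\ell,\qquad
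\Gamma_\ell\succeq5\mu\,\frac m2\,\hat P^\perp\succeq\sigma\hat P^\perp. \tag{3.19}
$$
Let $P=\hat P$ if $k=\ell+1$, and $P=P_{k-1}$ otherwise. The test in Step 3 ensures that $\|B^j-B^\ell\|_2\le g$ for $\ell<j\le k$. Repeated use of Lemma 3.4 with $\hat B=B^\ell$ gives $P^\perp B^\ell P^\perp\preceq\theta P^\perp$. Hence
$$
P^\perp B^kP^\perp\preceq(\theta+g)P^\perp\preceq-2\mu P^\perp .
$$
Lemma 3.3 and (3.19) now give $D^k\preceq\sigma(P^\perp-P_k^\perp)\preceq\Gamma_{k-1}-\Gamma_k$, as well as (3.10). The induction is complete.

Part (i) follows from Proposition 3.5, since $\mathrm{tr}\,\Phi(B)\le nL_\Phi\Lambda$ whenever $\|B\|_2\le\Lambda$. This bound also applies to $\mathrm{tr}\,Y^*$. Indeed, if $x^\infty$ is the limit of the iterates, then $\phi_*(\mathcal B(x^\infty))+R_*(x^\infty)=h(x^\infty)-h(x^*)=0$. Thus $\mathcal B(x^\infty)$ minimizes $\phi_*$, and $Y^*=\Phi(\mathcal B(x^\infty))$.

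If a cycle ends and the next begins at index $k$, then $\|z^k-z^\ell\|>g/\alpha$. Since the iterates converge, this happens finitely often. This proves (ii). Part (iv) then follows from Proposition 3.5(d).

The index ranges $\ell,\dots,k-1$ of different cycles are disjoint, and $\sum_{j<K}\Delta_j\le r\sqrt{2K}$. Hence at most $1+\alpha r\sqrt{2K}/g$ cycles begin by iteration $K$. This gives the count in (iii). Finally, the matrix in Step 2 has trace at most $m(p+2)$, so at most $2(p+2)$ of its eigenvalues exceed $m/2$. ∎

### 3.4 Convergence analysis for a constant degree

We return to the setting of [11], in which the discarded eigenvalues may touch the origin. Assumptions 1 and 2 are not used here. Let $U^{-1}$ have $p$ columns. Let $[V_k,W_k]$ be an orthonormal eigenbasis of $B^k$, with $V_k$ belonging to the $p$ largest eigenvalues.

**Assumption 3.** There are constants $0<g\le\Lambda$ and $\gamma<1$ such that the following hold for all $k\ge0$.

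(i) The iterates are bounded and $\|B^k\|_2\le\Lambda$. Also, $\|B^*\|_2\le\Lambda$ for some $z^*\in\mathcal Z$.

(ii) A number $b_k$ is given with $\lambda_{p+1}(B^k)\le b_k\le\lambda_p(B^k)-g$.

(iii) We have $\|P_{k-1}^\perp V_k\|_2\le\gamma$.

(iv) For PFPG, $\nabla F(x^k)=\mathcal A(\Phi(V_kV_k^TB^kV_kV_k^T))$. For PFAM, $b_k\le0$.

These are the boundedness, gap, angle and low-rank conditions of [11]. As in the proofs there, the block size equals the dimension of the target eigenspace. We state the gap in absolute form, which follows from a relative gap when the lengths of the suppressed intervals stay away from zero. If $B^k$ has at most $p$ positive eigenvalues, we can always replace $b_k$ by $\min\{b_k,0\}$.

We use (2.1) with a Chebyshev filter that has one additional root at $b_k$:
$$
\rho_k(\lambda)=(\lambda-b_k)\,\pi_k(\lambda),\qquad\pi_k(\lambda)=T_{d-1}\Big(1+\frac{\lambda-b_k}{\Lambda}\Big). \tag{3.20}
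$$
Put $\kappa=2\Lambda/g$. Let $\chi=\max\{1,\tau\alpha^2L_\Phi\}$ for PFPG and $\chi=1$ for PFAM. Fix a degree
$$
d\ge1+\sqrt{\Lambda/g}\,\log_2\frac{46\kappa^2\chi}{\sqrt{1-\gamma^2}}. \tag{3.21}
$$
Define $\eta=1/T_{d-1}(1+g/\Lambda)$ and $\omega=\kappa\eta/\sqrt{1-\gamma^2}$. By (2.2), we have $\omega\le1/(23\kappa\chi)$. Finally, let
$$
s_k=\|P_{k-1}^\perp V_k\|,\qquad a_k=\|P_k^\perp B^k_+\|,\qquad\beta_k=\langle B^k_+,B^{k+1}_-\rangle .
$$
The constants hidden in $O(\cdot)$ below are independent of $k$.

**Lemma 3.9.** *Under Assumption 3,*
$$
\|P_k^\perp V_k\|\le\omega s_k,\qquad s_{k+1}\le\omega s_k+2\alpha\Delta_k/g. \tag{3.22}
$$
*For PFAM, we have in addition*
$$
\langle M,D^k\rangle\le16\Lambda\|M\|_2\,\omega^2s_k^2\qquad\text{for all }M\succeq0, \tag{3.23}
$$
$$
\|X^k-B^k_+\|\le2a_k+O(s_k^2),\qquad a_{k+1}\le\tfrac1{46}\big(\sqrt{\beta_k}+a_k\big)+O(s_{k+1}^2+\Delta_k^2). \tag{3.24}
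$$

*Proof.* We omit the index $k$ where possible. Write $B=VB_1V^T+WB_2W^T$ with $B_1,B_2$ diagonal. Put $A_1=B_1-b_kI\succeq gI$ and $A_2=b_kI-B_2$, so that $0\preceq A_2\preceq2\Lambda I$.

By (iii), $\mathrm{Range}(U^{k-1})=\mathrm{Range}(V+WE)$, where the singular values of $E$ are the tangents of the principal angles. Define
$$
\tilde E=\pi_k(B_2)E\,\pi_k(B_1)^{-1},\qquad H=A_2\tilde EA_1^{-1},\qquad\tilde U=V+W\tilde E,\qquad J=V-WH .
$$
Then $\mathrm{Range}(U^k)=\mathrm{Range}(J)$, and
$$
\|\tilde E\|_2\le\omega/\kappa,\qquad\|\tilde E\|\le\omega s_k/\kappa,\qquad\|H\|\le\omega s_k .
$$
The identity $P_k^\perp V=P_k^\perp WH$ gives the first part of (3.22). The Davis–Kahan inequality in the form of [16, Theorem 2] states that
$$
\|W_k^TV_{k+1}\|\le\frac{2\|B^{k+1}-B^k\|}{\lambda_p(B^k)-\lambda_{p+1}(B^k)}.
$$
Since $s_{k+1}\le\|P_k^\perp V_k\|+\|W_k^TV_{k+1}\|$, the second part follows.

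To prove (3.23), put $A=B-b_kI$. We have $A\tilde U=JA_1$ and
$$
\tilde U^TA\tilde U=A_1-\tilde E^TA_2\tilde E\succeq\tfrac g2I .
$$
Let $N=A\tilde U(\tilde U^TA\tilde U)^{-1}\tilde U^TA$ and $\Sigma=N-A$. Then $N=P_kNP_k$ and $\Sigma\tilde U=0$.

We claim that $\Sigma\succeq0$. Any vector can be written as $w=\tilde Uy+w'$ with $\tilde U^TAw'=0$, and then $w^T\Sigma w=-w'^TAw'$. If $w'^TAw'>0$, then $A$ is positive definite on a subspace of dimension $p+1$. This is impossible, because $A$ has exactly $p$ positive eigenvalues.

Since $b_k\le0$, the claim gives
$$
D^k\preceq B-P_kBP_k\preceq A-P_kAP_k\preceq N-P_kAP_k=P_k\Sigma P_k .
$$
Moreover,
$$
W^T\Sigma W=A_2+A_2\tilde E(\tilde U^TA\tilde U)^{-1}\tilde E^TA_2\preceq(2\Lambda+2g\omega^2)I\preceq4\Lambda I .
$$
Using $P_k\preceq JJ^T$ and $J=\tilde U-W(H+\tilde E)$, we get
$$
\mathrm{tr}(P_k\Sigma P_k)\le\mathrm{tr}(J^T\Sigma J)\le4\Lambda\|H+\tilde E\|^2\le16\Lambda\omega^2s_k^2 .
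$$
This proves (3.23).

For (3.24), let $\check U$ be the orthonormal polar factor of $P_kV$. Then $\|P_kV-\check U\|\le\|I-V^TP_kV\|\le s_k^2$, and $\|P_kWB_2W^TP_k\|\le\Lambda s_k^2$. Since $B_2\preceq0$,
$$
P_kBP_k=\check UB_1\check U^T+O(s_k^2),\qquad P_kB_+P_k=\check U(B_1)_+\check U^T+O(s_k^2).
$$
Hence $X^k=P_kB_+P_k+O(s_k^2)$. The first part of (3.24) follows from $\|B_+-P_kB_+P_k\|\le2a_k$.

Next, $0\preceq A_2\preceq-B_2$, and $W^TP_{k-1}V=E(I+E^TE)^{-1}=E+O(s_k^2)$. Since diagonal matrices commute,
$$
a_k\le\|H(B_1)_+\|\le\frac\eta g\|B_2E(B_1)_+\|\le\frac\eta g\|B_2W^TP_{k-1}B^k_+\|+O(s_k^2).
$$
For $k\ge1$, insert the decomposition
$$
P_{k-1}B^k_+=B^{k-1}_+-P_{k-1}^\perp B^{k-1}_++P_{k-1}(B^k_+-B^{k-1}_+).
$$
After multiplication by $B_2W^T$, the first term has norm at most $\|B^k_-B^{k-1}_+\|\le\Lambda\sqrt{\beta_{k-1}}$. The other two have norms at most $\Lambda a_{k-1}$ and $\Lambda s_k\Delta_{k-1}$. Since $\eta\Lambda/g\le\omega/2\le1/46$, the second part of (3.24) follows. ∎

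The bound (3.23) is quadratic in the angle, although the projection error is in general linear in it. It can therefore be absorbed by the term $\Delta_k^2$ in (3.3).

**Theorem 3.10.** *Suppose that Assumption 3 holds, and use the filter (3.20) with the constant degree (3.21).*

*(i) PFPG satisfies $h(x^k)-h(x^*)=O(1/k)$.*

*(ii) PFAM converges to a fixed point, and $\|Z^k-\mathcal T(Z^k)\|=o(1/\sqrt k)$.*

*Proof.* By (3.22),
$$
s_{k+1}^2\le\tfrac12s_k^2+8\alpha^2\Delta_k^2/g^2. \tag{3.25}
$$

(i) Let $\zeta^k$ be the error in the gradient. Since $\|P_k-V_kV_k^T\|=\sqrt2\,\|P_k^\perp V_k\|$, we have $\|\zeta^k\|\le2\sqrt2\,\alpha L_\Phi\Lambda\omega s_k$. Put $c_0=g^2/(64\tau\alpha^2)$. The bound on $\omega$ gives $\tau\|\zeta^k\|^2\le c_0s_k^2/4$. For $k\ge1$, the descent inequality for a proximal gradient step reads
$$
h(x^{k+1})\le h(x^k)-\frac{\Delta_k^2}{2\tau}+\|\zeta^k\|\Delta_k\le h(x^k)-\frac{\Delta_k^2}{4\tau}+\frac{c_0}4s_k^2 .
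$$
By (3.25), the quantity $\Psi_k=h(x^k)-h(x^*)+c_0s_k^2$ satisfies
$$
\Psi_{k+1}\le\Psi_k-\frac{\Delta_k^2}{8\tau}-\frac{c_0}4s_k^2 .
$$
The vector $(x^k-x^{k+1})/\tau+\nabla F(x^{k+1})-\nabla F(x^k)-\zeta^k$ is a subgradient of $h$ at $x^{k+1}$. Convexity, boundedness and (3.22) thus give $\Psi_{k+1}=O(\Delta_k+s_k)$. Hence $\Psi_{k+1}+c\Psi_{k+1}^2\le\Psi_k$ for some $c>0$. As long as $\Psi_{k+1}>0$, this implies $1/\Psi_{k+1}-1/\Psi_k\ge c/(1+c\Psi_1)$. Therefore $\Psi_k=O(1/k)$.

(ii) Sum (3.3), using (3.23) and $\|M^*\|_2\le\Lambda$, and sum (3.25). We obtain
$$
\frac12\sum_{k\le K}\Delta_k^2\le\|Z^0-Z^*\|^2+32\Lambda^2\omega^2\sum_{k\le K}s_k^2,\qquad
\sum_{k\le K}s_k^2\le2s_0^2+\frac{16}{g^2}\sum_{k\le K}\Delta_k^2 .
$$
Since $512\Lambda^2\omega^2/g^2=128\kappa^2\omega^2<1/4$, both series converge.

Put $R^k=\mathcal T(Z^k)-Z^k$, $w_k=\|R^k\|$ and $E^k=Z^{k+1}-\mathcal T(Z^k)$. By (3.4), Lemma 3.1 and (3.22), $\|E^k\|\le2\Lambda\omega s_k$. Thus $\sum_kw_k^2<\infty$, and any cluster point $\tilde Z$ is a fixed point. By (3.3) and (3.23),
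$$
\|Z^{k+1}-\tilde Z\|^2\le\|Z^k-\tilde Z\|^2+O(s_k^2).
$$
Hence $Z^k\to\tilde Z$.

For the rate, we refine the residual estimate of [2, 11] by keeping the term $\beta_k$. Apply (2.6) to $(Z^{k+1},Z^{k+1}_+)$ and $(Z^k,Z^k_+)$. This gives
$$
\|R^{k+1}+E^k\|^2+\|R^{k+1}-R^k\|^2\le\|R^k+E^k\|^2-2\beta_k .
$$
Expanding and completing the square, we get
$$
w_{k+1}^2\le w_k^2+\|E^k\|^2-2\beta_k .
$$
Since $\Delta_k\le w_k+2\Lambda\omega s_k$, inequality (3.22) gives $s_{k+1}\le\frac12s_k+2w_k/g$. Together with (3.24), this yields
$$
\begin{aligned}
\|E^k\|^2&\le8a_k^2+O(s_k^4+w_k^4),\\
a_{k+1}^2&\le\tfrac1{100}(\beta_k+a_k^2)+O(s_k^4+w_k^4),\\
s_{k+1}^4&\le\tfrac12s_k^4+O(w_k^4).
\end{aligned}
$$
Let $\Xi_k=w_k^2+10a_k^2+c_1s_k^4$. If $c_1$ is large enough, there is a constant $c_2$ such that
$$
\Xi_{k+1}\le\Xi_k+c_2w_k^4\le(1+c_2w_k^2)\,\Xi_k .
$$
Since $\sum_kw_k^2<\infty$, there is a constant $c_3$ with $\Xi_k\le c_3\Xi_j$ for all $j\le k$. Also, $\sum_k\Xi_k<\infty$, because $a_k\le\Lambda\omega s_k$. Consequently,
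$$
kw_k^2\le2c_3\sum_{k/2\le j\le k}\Xi_j\longrightarrow0 .
$$
∎

## 4 Implementation Details

### 4.1 Choice of the Subspace Dimension

Assumption 2 can be guaranteed from one solution and the initial distance. Let $p_*$ be the number of eigenvalues of $B^*$ above $-7\mu$, and suppose that
$$
p\ge p_*+\alpha^2r^2/\mu^2,\qquad\Lambda\ge\max\{7\mu,\ \|B^*\|_2+\alpha r\}.
$$
Then (3.17) holds for $\mathcal B(z)$ whenever $\|z-z^*\|\le r$. The norm bound is immediate. If $\lambda_{p+1}(\mathcal B(z))>-6\mu$, then $p+1-p_*$ eigenvalues of $\mathcal B(z)$ exceed the corresponding eigenvalues of $B^*$ by more than $\mu$. This contradicts the Hoffman–Wielandt inequality
$$
\sum_i\big(\lambda_i(\mathcal B(z))-\lambda_i(B^*)\big)^2\le\|\mathcal B(z)-B^*\|^2\le\alpha^2r^2 .
$$
With such parameters, Theorem 3.8 contains no hypothesis on the iterates. A similar trade-off between rank and initial distance appears in [4, 5].

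### 4.2 Cost of an Iteration

An iteration of degree one uses two products of $B^k$ with a block of vectors. One applies the filter, and the other forms $(U^k)^TB^kU^k$. The test in Step 3 of Algorithm 1 needs only a distance between iterates. Step 2 is a thin singular value decomposition of $[U^{\ell-m+1},\dots,U^\ell]$ and uses no product with $B^k$. The parameters $\varepsilon$ and $\delta$ enter the degree (3.16) only through a logarithm.

## 5 Conclusion

We have shown that the degree of the filters in PFPG and PFAM need not grow. Under the gap and angle conditions of [11], a constant degree gives last-iterate rates for both methods. When the discarded eigenvalues have a negative margin, degree one suffices after finitely many iterations, and from the first iteration near a solution.

The degree-one results have three limitations. For PFPG, they require a function of the positive eigenvalues. Without an error bound, their residual rate concerns the best iterate. Finally, the number of Chebyshev iterations is proved to be finite and $O(\sqrt K)$, but we have no explicit bound on it that is independent of $K$.

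## References

[1] J. Chen and I. Loris, *On starting and stopping criteria for nested primal-dual iterations*, arXiv:1806.07677, 2018.

[2] D. Davis and W. Yin, *Convergence rate analysis of several splitting schemes*, in Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016.

[3] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Program., 55 (1992).

[4] D. Garber, *On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems*, arXiv:1902.01644, 2019.

[5] D. Garber and A. Kaplan, *Low-rank extragradient methods for scalable semidefinite optimization*, arXiv:2402.09081, 2024.

[6] A. Gittens and M. W. Mahoney, *Revisiting the Nyström method for improved large-scale machine learning*, arXiv:1303.1849, 2013.

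[7] P. J. Goulart, Y. Nakatsukasa and N. Rontsis, *Accuracy of approximate projection to the semidefinite cone*, arXiv:1908.01606, 2019.

[8] N. Halko, P.-G. Martinsson and J. A. Tropp, *Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions*, SIAM Rev., 53 (2011).

[9] M. Hardt and E. Price, *The noisy power method: a meta algorithm with applications*, Advances in Neural Information Processing Systems, 2014.

[10] A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM J. Optim., 6 (1996).

[11] Y. Li, H. Liu, Z. Wen and Y. Yuan, *Low-rank matrix optimization using polynomial-filtered subspace extraction*, arXiv:1904.10585, 2019.

[12] K. Prakhya and Z. Wang, *Inexact PDHG for large-scale semidefinite programming*, arXiv:2610.37998, 2026.

[13] N. Rontsis, P. J. Goulart and Y. Nakatsukasa, *Efficient semidefinite programming with approximate ADMM*, arXiv:1912.02767, 2019.

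[14] H. Sun, S. Kang and H. Yang, *Spectral deflation for factorization-free matrix filtering in Muon and semidefinite programming*, arXiv:2609.21102, 2026.

[15] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Ration. Mech. Anal., 45 (1972).

[16] Y. Yu, T. Wang and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika, 102 (2015).

[17] Y. Zhou, Y. Saad, M. L. Tiago and J. R. Chelikowsky, *Self-consistent-field calculations using Chebyshev-filtered subspace iteration*, J. Comput. Phys., 219 (2006).
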